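# Sharp limits on current control for diffusion in convex particles and at convex electrodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For diffusion into a half-space, an optimal current transfers up to $4/\pi-1\approx27\%$ more charge than the best constant current, or saves up to $1-\pi^2/16\approx38\%$ of the time. We determine how far convex geometry can improve these figures, assuming constant diffusivity, a uniform initial state, and a concentration that is uniform along the interface. The capacity gain cannot be improved: it is below $4/\pi-1$ inside every convex or mean-convex particle and outside every convex electrode. The time saving depends on which side of the interface the material lies. Outside a convex electrode it is below $1-\pi^2/16$. Inside a convex or mean-convex particle, if the peak current is unrestricted, it always exceeds this value and tends to 100% at full charge. Every such shape approaches both constants at short times. The proofs rest on a monotonicity property of the heat equation: uptake after a concentration step is concave in $\sqrt t$ for these particles and convex in $\sqrt t$ for these electrodes. Examples show that each bound fails without its geometric hypothesis.

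## I. Introduction

Few of the surfaces through which diffusing material is exchanged are flat. Grains dry through rounded skins, sorbents are packed as beads, and battery electrodes are made of particles of many shapes and sizes [1,2]. A planar description applies only while the diffusion layer is thin compared with the body, which excludes much of a practical charging cycle.

Mannattil and Mahadevan [3] recently asked how much is gained by varying the current when the interfacial concentration must not cross a critical value. The optimal current is *bang–ride*, as in earlier battery models [4]: it takes its largest allowed value until the limit is reached, and then holds the interface there. For a half-space, they found that it multiplies the charge of the best constant current by at most $4/\pi$, and its charging time by at least $\pi^2/16$. They estimated the saving in a finite anode with the same approximation, and left changes of geometry for future work. Do the two constants remain bounds when the body is finite and curved?

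Explicit transients are available for slabs, cylinders, and spheres [1,5]. For general shapes, a renewal inequality of Erickson [6] translates into a factor of 2 for the capacity, and we know of no better published bound. The short-time expansion of the uptake is governed by mean curvature [7], and curvature also gives bounds on the uptake at all times [8]. Other work concerns convexity in $t$ of heat content without a boundary condition [9], convexity of space-time level sets [10,11], and power concavity for heating by a source [12]. The comparison of currents needs a different property, namely monotonicity at all times of the *Cottrell product*, which is $\sqrt t$ times the current after a concentration step. Departures of this product from a constant are used to classify diffusion regimes in electroanalysis [13], but we are not aware of a proof of its monotonicity for general convex shapes.

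In this paper we prove this monotonicity in every dimension, for two classes of diffusion domains $\Omega\subset\mathbb R^n$.

- A **particle** is a bounded open set $\Omega$ that is either convex, or has a $C^2$ boundary of nonnegative mean curvature (positive for a ball). In the second case it may be disconnected, so polydisperse powders are included.
- An **electrode** is a compact convex set $K$ of dimension $n$ or $n-1$, with $n\ge2$. Diffusion takes place in $\Omega=\mathbb R^n\setminus K$.

By reflection, the first class contains the finite anode of Ref. [3], and the second contains a disk inlaid in an insulating plane.

Let $Q^\star$ and $Q_{\rm c}$ be the optimal and constant-current charges for a given time. Let $T^\star$ and $T_{\rm c}$ be the corresponding times for a given charge. With no restriction on the peak current, we obtain the following.

| Geometry | $Q^\star/Q_{\rm c}$ | $T^\star/T_{\rm c}$ |
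|---|---|---|
| Half-space [3] | $=4/\pi$ | $=\pi^2/16$ |
| Every particle | $<4/\pi$ | $<\pi^2/16$ |
| Every electrode | $<4/\pi$ | $>\pi^2/16$ |

All four inequalities are sharp for each individual shape. In particular, the largest saving available in a half-space is the *smallest* optimal saving in a finite anode.

These results assume a constant diffusivity and a concentration that is uniform along the interface, as at an equipotential surface with fast kinetics. The total current is controlled, and diffusion determines its distribution. For a slab, circular cylinder, or sphere, this is the same as imposing a uniform flux. We make no claim about uniform flux on other shapes, or about layered media.

Section II reduces the inequalities to monotonicity of the Cottrell product. Sections III and IV prove this monotonicity for particles and electrodes, Sec. V gives counterexamples outside these classes, and Sec. VI concludes. The appendices supply the transfer function, boundary estimates, and limiting cases.

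## II. Current control at a curved interface

### A. Diffusion with a uniform surface concentration

We use units in which the diffusivity is 1. Let $w$ be the departure of the concentration from its initial value, scaled so that $w=1$ is the critical value. This covers both depletion and saturation. For a total current $J(t)$,

$$
\partial_tw=\Delta w\ \text{ in }\Omega,\qquad w(\cdot,0)=0,\qquad w|_{\partial\Omega}=b(t),\qquad Q(t):=\int_\Omega w\,dx=\int_0^tJ\,ds. \tag{2.1}
$$

The constraints are $b(t)\le1$ and $0\le J(t)\le J_0$.

Let $h(x,t)$ be the response to the step $b\equiv1$. It is the probability that $x+X$ has left $\Omega$ by time $t$, where $X$ is Brownian motion with generator $\Delta$. The step uptake, step current, and Cottrell product are

$$
V(t)=\int_\Omega h(x,t)\,dx,\qquad v(t)=V'(t),\qquad A(t)=\sqrt t\,v(t). \tag{2.2}
$$

Since $\frac{d}{dr}V(r^2)=2A(r^2)$, the product $A$ is nonincreasing exactly when $V$ is concave in $\sqrt t$. It is nondecreasing exactly when $V$ is convex in $\sqrt t$.

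Appendix A shows that $V(t)/\sqrt t$ lies between two positive constants for $t\le1$, and that $v$ is completely monotone. In particular, $v$ is positive, decreasing, and analytic, and $A\le V/\sqrt t$ is bounded near zero. There is also a completely monotone transfer function $Z$ such that

$$
Z*v=1,\qquad b=Z*J,\qquad Q=v*b, \tag{2.3}
$$

where $*$ denotes convolution on $[0,t]$. We write $U(t)=\int_0^tZ\,ds$.

### B. Optimal and constant currents

A constant current $J$ gives $b=JU(t)$. With no cap on its value, the best constant current over a time $T$ therefore transfers

$$
Q_{\rm c}(T)=T/U(T). \tag{2.4}
$$

This increases continuously and strictly from $0$ to $V(\infty)$ (Appendix A). For $0<Q_0<V(\infty)$, define $T_{\rm c}$ by $Q_{\rm c}(T_{\rm c})=Q_0$, and put $J_{\rm c}=Q_0/T_{\rm c}$.

The bang–ride structure carries over directly. Every admissible current gives $b\le b^\star:=\min(J_0U,1)$. The boundary value $b^\star$ is produced by the current $v*(b^\star)'$, which lies in $[0,J_0]$ because $0\le(b^\star)'\le J_0Z$. Since $Q=v*b$ and $v>0$, this current is optimal at every time.

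Let $t^\star$ be its switching time, where $J_0U(t^\star)=1$. The optimal charge equals $J_0T$ for $T\le t^\star$, is at least $V(T-t^\star)$ afterward, and never exceeds $V(T)$. Considering separately $t^\star\ge Q_0/J_0$ and $t^\star<Q_0/J_0$, we see that the minimum charging time satisfies

$$
V^{-1}(Q_0)\le T^\star_{J_0}\le V^{-1}(Q_0)+Q_0/J_0. \tag{2.5}
$$

As $J_0\to\infty$ we have $t^\star\to0$. The best values over all peak currents are thus

$$
Q^\star(T)=V(T),\qquad T^\star=V^{-1}(Q_0). \tag{2.6}
$$

### C. Gains for a monotone Cottrell product

Suppose that $A$ is monotone and not constant. By analyticity it is strictly monotone. We first show that $U/\sqrt t$ is monotone in the opposite direction.

Put $U_1=2tZ-U$ and $V_1=2tv-V$. Their Laplace transforms are $\hat U_1=-2s\hat U'-3\hat U$ and $\hat V_1=-2s\hat V'-3\hat V$. Logarithmic differentiation of $\hat U\hat V=s^{-3}$ gives $\hat U_1/\hat U+\hat V_1/\hat V=0$, and hence $\hat U_1=-\hat Z^2\,s\hat V_1$. Here $V_1(0^+)=0$, and $V_1'=2\sqrt tA'$ is locally integrable because $\int_0^ts|v'(s)|\,ds\le V(t)$. Therefore

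$$
t^{3/2}\frac{d}{dt}\frac{U(t)}{\sqrt t}=-Z*Z*\big(\sqrt t\,A'\big), \tag{2.7}
$$

which proves the claim.

Replacing $v(t)$ by $Tv(Tt)$ and $Z(t)$ by $Z(Tt)$, we may take $T=1$. The deviation from the planar response,

$$
\delta(t)=U(1)\sqrt t-U(t),
$$

vanishes at $t=0$ and $t=1$. By Eq. (2.7), it is positive on $(0,1)$ if $A$ decreases, and negative there if $A$ increases.

*Capacity.* Introduce

$$
M(t)=(v*t^{-1/2})(t)=\int_0^1\frac{A(t\sigma)}{\sqrt{\sigma(1-\sigma)}}\,d\sigma .
$$

This function is bounded on $(0,1]$ and strictly monotone in the same direction as $A$. From $Z*v=1$ and $t^{-1/2}*t^{-1/2}=\pi$, we get $M*Z=2\sqrt t$ and $M*t^{-1/2}=\pi V$. It follows that

$$
\int_0^1M(1-t)\,\delta'(t)\,dt=\frac\pi2U(1)V(1)-2 .
$$

Since $Q^\star/Q_{\rm c}=U(1)V(1)$, integration by parts gives the identity

$$
\frac{Q^\star}{Q_{\rm c}}=\frac4\pi+\frac2\pi\int_0^1\delta(t)\,M'(1-t)\,dt. \tag{2.8}
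$$

The factors $\delta$ and $M'$ have opposite signs, whichever way $A$ varies. The integral is therefore negative.

*Time.* The relation $(U*v)(1)=1$ reads

$$
1=U(1)\int_0^1\sqrt{1-t}\,v(t)\,dt-\int_0^1\delta(1-t)\,v(t)\,dt .
$$

Dividing by $U(1)$ and integrating the first term by parts, we obtain

$$
Q_{\rm c}(1)=\int_0^1\frac{V(t)}{2\sqrt{1-t}}\,dt-\frac1{U(1)}\int_0^1\delta(1-t)\,v(t)\,dt. \tag{2.9}
$$

The weight $1/(2\sqrt{1-t})$ is a probability density under which $\sqrt t$ has mean $\pi/4$. If $A$ decreases, Jensen's inequality bounds the first integral by $V(\pi^2/16)$, and the second integral is positive. Thus $Q_{\rm c}(1)<V(\pi^2/16)$. If $A$ increases, both inequalities reverse. Restoring $T$ and applying this at $T=T_{\rm c}$ proves the following criterion.

**Proposition 1.** *If $A$ is monotone and not constant, then $Q^\star/Q_{\rm c}<4/\pi$ for all $T>0$. For all $0<Q_0<V(\infty)$, we have $T^\star/T_{\rm c}<\pi^2/16$ if $A$ decreases, and $T^\star/T_{\rm c}>\pi^2/16$ if $A$ increases.*

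## III. Fast charging of convex and mean-convex particles

### A. Apparent distance to the interface

Let $d(x)$ be the distance from $x$ to $\partial\Omega$, and put $E(z)=\operatorname{erfc}(z/2)$. In a half-space, $h=E(d/\sqrt t)$. In a general domain we define the *apparent distance* $\rho$ by

$$
h(x,t)=E\big(\rho(x,t)/\sqrt t\big). \tag{3.1}
$$

For $t>0$ it is smooth and positive in $\Omega$, and tends to zero at the boundary. Using $E''=-zE'/2$, the diffusion equation becomes

$$
\partial_t\rho=\Delta\rho+\frac{\rho}{2t}\big(1-|\nabla\rho|^2\big). \tag{3.2}
$$

If $\partial\Omega$ is $C^{1,1}$, then $h(\cdot,t)$ is $C^1$ up to the boundary. The divergence theorem and $E'(0)=-1/\sqrt\pi$ give

$$
A(t)=\frac1{\sqrt\pi}\int_{\partial\Omega}\partial_\nu\rho(x,t)\,dS, \tag{3.3}
$$

where $\nu$ points into $\Omega$. As $\rho$ vanishes on $\partial\Omega$, monotonicity of $\rho$ in time implies the same monotonicity of $A$.

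To compare two times, fix $\tau>0$ and let $W(x,t)=E(\rho(x,t+\tau)/\sqrt t)$. Equation (3.2) yields

$$
(\partial_t-\Delta)W=\frac{\tau\,\rho\,|E'(\rho/\sqrt t)|}{2t^{3/2}(t+\tau)}\,\big(1-|\nabla\rho|^2\big), \tag{3.4}
$$

with $\rho$ evaluated at $(x,t+\tau)$. Equations (3.1)–(3.4) hold for both particles and electrodes.

### B. Concavity of the uptake

For a particle, Appendix B shows that

$$
\rho\le d,\qquad \rho(\cdot,t)\to d\ \text{ uniformly as }t\to0. \tag{3.5}
$$

The first inequality is the only place where the sign of the curvature is used.

We claim that $|\nabla\rho|\le1$. This is a Dirichlet analog of the Gaussian gradient bound of Bakry and Ledoux [14], and we prove it by a two-point maximum principle of the type used in Ref. [15]. For $\varepsilon,T>0$, consider

$$
\Psi(x,y,t)=\rho(y,t)-\rho(x,t)-|x-y|-\varepsilon t .
$$

By Eq. (3.5), $\Psi$ is continuous on $\overline\Omega\times\overline\Omega\times[0,T]$. It is nonpositive at $t=0$, because $d$ is 1-Lipschitz. It is also nonpositive when $x=y$ or $y\in\partial\Omega$. The same is true when $x\in\partial\Omega$, because then $\rho(y,t)\le d(y)\le|x-y|$.

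A positive maximum would therefore occur at distinct interior points and at a time $t>0$. There,

$$
\nabla\rho(x,t)=\nabla\rho(y,t)=\frac{y-x}{|y-x|},
$$

so the last term of Eq. (3.2) vanishes at both points. Translating $x$ and $y$ together shows that $\Delta\rho(y,t)\le\Delta\rho(x,t)$. Hence $\partial_t\Psi\le-\varepsilon$, whereas $\partial_t\Psi\ge0$ at such a maximum. We conclude that $\Psi\le0$, and the claim follows as $\varepsilon\to0$.

By Eq. (3.4), $W$ is now a supersolution of the diffusion equation. It is nonnegative and equals 1 on $\partial\Omega$. Comparing $W(\cdot,t+\eta)$ with $h(\cdot,t)$ and letting $\eta\to0$ gives $W\ge h$. Since $E$ decreases,

$$
\rho(x,t+\tau)\le\rho(x,t). \tag{3.6}
$$

Equation (3.3) shows that $V$ is concave in $\sqrt t$ when the boundary is $C^{1,1}$. Convex particles with corners follow by approximation (Appendix B).

### C. Gains over constant-current charging

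Because $V(\infty)=|\Omega|$ is finite, $A$ is not constant. Proposition 1, Eq. (2.5), and the limits in Appendix C give our first main result.

**Theorem 2.** *For the problem (2.1) in any particle, $V$ is concave in $\sqrt t$. For all $T>0$ and $0<Q_0<|\Omega|$,*

$$
\frac{Q^\star}{Q_{\rm c}}<\frac4\pi,\qquad \frac{T^\star}{T_{\rm c}}<\frac{\pi^2}{16}. \tag{3.7}
$$

*These ratios tend to $4/\pi$ as $T\to0$ and to $\pi^2/16$ as $Q_0\to0$, respectively. The second tends to zero as $Q_0\to|\Omega|$. For a finite peak current,*

$$
\frac{T^\star_{J_0}}{T_{\rm c}}<\frac{\pi^2}{16}+\frac{J_{\rm c}}{J_0}. \tag{3.8}
$$

As an illustration, take a slab of unit thickness with a sealed back face, charged to 80%. Its modal expansions [1] give $U\approx t+1/3$ and $V\approx1-(8/\pi^2)e^{-\pi^2t/4}$ at the relevant times. Then $T_{\rm c}\approx1.33$ and $T^\star\approx0.57$, a saving of about 57%.

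## IV. Electrodeposition on convex electrodes

### A. Convexity of the uptake

Outside a convex body, we cannot simply reverse the preceding inequalities, since the two-point argument gives no lower bound on a gradient. We instead bound the gradient only at points where $\rho$ fails to increase.

Fix $x\in\Omega$, and let $y$ be the nearest point of $K$. By convexity, $K$ lies in a half-space at distance $d(x)$ from $x$. Brownian motion must reach that half-space before it can reach $K$, so

$$
\rho\ge d. \tag{4.1}
$$

Next we use a scaling inequality of a kind familiar from the study of convex level sets [10,11]. For $\lambda\ge1$, the dilate $y+\lambda(K-y)$ contains $K$. Diffusive scaling therefore gives

$$
h\big(y+\lambda(x-y),\lambda^2t\big)\le h(x,t).
$$

Differentiating at $\lambda=1$ yields $(x-y)\cdot\nabla h+2t\,\partial_th\le0$. In terms of $\rho$, and using Eq. (4.1),

$$
\rho-2t\,\partial_t\rho\le(x-y)\cdot\nabla\rho\le\rho\,|\nabla\rho| .
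$$

Consequently, at any point of $\Omega\times(0,\infty)$,

$$
\partial_t\rho\le0\quad\Longrightarrow\quad|\nabla\rho|\ge1. \tag{4.2}
$$

Assume for now that $K$ is the closed $r$-neighborhood of a compact convex set, so that its boundary is $C^{1,1}$. Appendix B shows that

$$
\sup_{x\in\Omega}\big|E(d(x)/\sqrt t)-h(x,t)\big|\to0\quad\text{as }t\to0. \tag{4.3}
$$

We apply a maximum principle with two times. For $\varepsilon,T>0$, let

$$
\Phi(x,t,t')=E\big(\rho(x,t')/\sqrt t\big)-h(x,t)-\varepsilon t,\qquad x\in\overline\Omega,\quad 0<t\le t'\le T .
$$

By Eq. (4.1), $\Phi\le E(d/\sqrt t)-h$. This upper bound tends to zero uniformly as $t\to0$ and as $|x|\to\infty$. Moreover, $\Phi<0$ when $x\in\partial\Omega$ or $t=t'$. If the supremum of $\Phi$ were positive, it would therefore be attained at an interior point $x$ with $0<t<t'\le T$.

At this maximum we may decrease $t'$, so $\partial_{t'}\Phi\ge0$. This means $\partial_t\rho(x,t')\le0$, and Eq. (4.2) gives $|\nabla\rho(x,t')|\ge1$. Equation (3.4) with $\tau=t'-t$ then yields

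$$
(\partial_t+\partial_{t'}-\Delta)\Phi\le-\varepsilon .
$$

We may also decrease $t$ and $t'$ together, so $(\partial_t+\partial_{t'})\Phi\ge0$. Since $\Delta\Phi\le0$ at the maximum, this is a contradiction. Thus $\Phi\le0$, and letting $\varepsilon\to0$ gives

$$
\rho(x,t')\ge\rho(x,t)\qquad\text{for }t'\ge t. \tag{4.4}
$$

By Eq. (3.3), $V$ is convex in $\sqrt t$.

To remove the smoothness assumption, observe that

$$
|K|+V(t)=\mathbb E\,\big|K-X[0,t]\big| \tag{4.5}
$$

is the expected volume of the Wiener sausage of $K$. As $r\downarrow0$, the sausages of the closed $r$-neighborhoods of $K$ decrease to the sausage of $K$, by compactness. Their expected volumes converge by dominated convergence, and convexity in $\sqrt t$ passes to the limit.

### B. Gains over constant-current deposition

An electrode is hit with positive probability. For such a compact set, $V(t)/t$ has a positive limit as $t\to\infty$ when $n\ge3$, and $V(t)\sim4\pi t/\ln t$ when $n=2$ [16]. Hence $A$ is not constant. Proposition 1 and Appendix C give our second main result.

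**Theorem 3.** *For the problem (2.1) outside any electrode, $V$ is convex in $\sqrt t$. For all $T>0$ and $Q_0>0$,*

$$
\frac{Q^\star}{Q_{\rm c}}<\frac4\pi,\qquad\frac{T^\star}{T_{\rm c}}>\frac{\pi^2}{16}. \tag{4.6}
$$

*These ratios tend to $4/\pi$ as $T\to0$ and to $\pi^2/16$ as $Q_0\to0$, respectively.*

A finite peak current can only lower the charge and lengthen the time, so Eq. (4.6) holds for every $J_0$ as well.

## V. Perforated particles and electrode arrays

We now show that the geometric hypotheses cannot be dropped, using the "crushed ice" geometry studied by Rauch and Taylor [17]. Place an active ball of small radius $a$ at the center of every cell of the unit cubic lattice in $\mathbb R^3$. Let $V_a$ be the step uptake per cell, and let $\mu_a$ be the lowest Dirichlet eigenvalue of the unit torus with one such ball removed.

The test function $\min(1,|x|/a-1)$, centered on the ball, gives $\mu_a=O(a)$. Extend the normalized positive eigenfunction by zero inside the ball. By Poincaré's inequality on the torus, it converges to 1 in $L^2$ as $a\to0$. The higher modes thus carry a vanishing share of the constant function, and

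$$
V_a(t/\mu_a)\to1-e^{-t}. \tag{5.1}
$$

Now keep only the $N^3$ balls in a cube of side $N$, and form two domains. The first is a *perforated particle*: the cube with slightly rounded edges and with the balls removed. The second is the exterior of an *electrode array*, the union of the balls.

In both cases $V(t)/N^3\to V_a(t)$ as $N\to\infty$, for fixed $a$ and $t$. Indeed, a path starting inside the cube, farther than $\sqrt N$ from its boundary, reaches the outer cells by time $t$ with probability tending to zero. All other starting points contribute $O(N^{5/2})$.

Taking a diagonal sequence and rescaling time and charge, we obtain domains of either type with $V(t)\to1-e^{-t}$. By the continuity property in Appendix C, $U(t)\to1+t$ for $t>0$. Hence

$$
\frac{Q^\star}{Q_{\rm c}}\to\frac{(1+T)(1-e^{-T})}{T},\qquad
\frac{T^\star}{T_{\rm c}}\to\frac{1-Q_0}{Q_0}\ln\frac1{1-Q_0}\quad(0<Q_0<1). \tag{5.2}
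$$

At $T=2$, the first limit is $1.2969\ldots$, which exceeds $4/\pi=1.2732\ldots$. The second is $0.693\ldots$ at $Q_0=1/2$ and $0.462\ldots$ at $Q_0=3/4$. These lie on opposite sides of $\pi^2/16=0.616\ldots$.

Perforated particles can therefore violate each inequality in Eq. (3.7), and arrays can violate each inequality in Eq. (4.6). A union of disjoint balls is mean-convex, so mean convexity suffices for diffusion inside a body but not for diffusion outside it.

## VI. Conclusions

For constant diffusivity and a uniform surface concentration, the planar constants of Ref. [3] are sharp bounds for convex shapes at all times. No convex or mean-convex particle, and no convex electrode, gives a capacity gain as large as $4/\pi-1$. The time saving $1-\pi^2/16$ is a ceiling outside a convex electrode. With unrestricted peak current, it is a floor inside a particle.

The two bounds behave differently because of the form of Eqs. (2.8) and (2.9). The correction to the capacity is a product of two departures from planar behavior, which change sign together when the Cottrell product changes direction. The terms that decide the charging time each change sign.

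Proposition 1 uses only the step transient, so its hypothesis can be examined experimentally without knowing the shape. We leave open the corresponding bounds for finite interfacial kinetics and for uniform flux on a nonsymmetric surface.

## Appendix A: Transfer functions

This appendix applies to particles, electrodes, and the smooth domains of Sec. V.

**Size of the uptake.** Lévy's maximal inequality gives

$$
h(x,t)\le2\,\mathbb P\big(|X_t|\ge d(x)\big). \tag{A1}
$$

The layer $\{x\in\Omega:d(x)<r\}$ has volume $O(r+r^n)$, so $V(t)=O(\sqrt t+t^{n/2})$.

For a lower bound, let $t$ be small. Unless $K$ is flat, the complement of $\Omega$ satisfies a uniform cone condition. Then $h\ge\mathbb P(x+X_t\notin\Omega)$ is bounded below on the layer $d\le\sqrt t$. A flat $K$ contains an $(n-1)$-dimensional disk of some radius $2r$. At heights up to $\sqrt t$ over the concentric disk of radius $r$, we have $h\ge E(1)-2\mathbb P(|X_t|\ge r)$. In either case $V(t)/\sqrt t$ is bounded below by a positive constant.

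**Complete monotonicity.** Let $P_t$ be the Dirichlet heat semigroup, and put $h_\eta=h(\cdot,\eta)=1-P_\eta1$, which lies in $L^1\cap L^2$. Since $h_{t+\eta}-h_t=P_th_\eta$, symmetry of the semigroup gives

$$
V(t+2\eta)-2V(t+\eta)+V(t)=-\langle h_\eta,P_th_\eta\rangle .
$$

The inner product is completely monotone in $t$ by the spectral theorem. Dividing by $\eta^2$ and letting $\eta\to0$ in the sense of distributions shows that $-V''$ is completely monotone. As $V$ increases, $v$ is completely monotone too.

**Inversion.** A nonzero, locally integrable, completely monotone kernel $v$ satisfies $\alpha v+Z*v=1$ for some $\alpha\ge0$ and some locally integrable, completely monotone $Z$ [18, Chap. 5, Theorem 5.4]. Here $v(0^+)=\infty$, which forces $\alpha=0$. Duhamel's principle gives $Q=v*b$. Convolving with $Z$ and using $Q=1*J$ gives $b=Z*J$. This establishes Eq. (2.3).

The function $Z$ cannot be constant, so $U$ is strictly concave and $T/U(T)$ is strictly increasing. From $T=(U*v)(T)\le U(T)V(T)$ we get $Q_{\rm c}\le V$, so $Q_{\rm c}(0^+)=0$. Finally,

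$$
Z(\infty)=\lim_{s\to0}s\hat Z(s)=1/V(\infty), \tag{A2}
$$

and hence $Q_{\rm c}(\infty)=V(\infty)$.

## Appendix B: Estimates near the interface

**Proof of Eq. (3.5).** A convex $\Omega$ lies inside a half-space whose boundary is at distance $d(x)$ from $x$. Therefore $h\ge E(d/\sqrt t)$.

In a $C^2$ domain with nonnegative mean curvature, $\Delta d\le0$ in the sense of distributions [19]. Since $|\nabla d|=1$ almost everywhere,

$$
(\partial_t-\Delta)E(d/\sqrt t)=-t^{-1/2}E'(d/\sqrt t)\,\Delta d\le0 .
$$

This subsolution is at most 1 and vanishes initially in $\Omega$. Comparing it with $h(\cdot,t+\eta)$ and letting $\eta\to0$ again gives $h\ge E(d/\sqrt t)$. In both cases $\rho\le d$.

For the other direction, fix $0<\eta<1$. The logarithms of $\mathbb P(|X_1|\ge z)$ and $E(z)$ are both asymptotic to $-z^2/4$. There is thus a constant $k_\eta$ with $2\mathbb P(|X_1|\ge z)\le E((1-\eta)z)$ for $z\ge k_\eta$. By Eq. (A1), $\rho\ge(1-\eta)d$ wherever $d\ge k_\eta\sqrt t$. It follows that everywhere

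$$
(1-\eta)d-k_\eta\sqrt t\le\rho\le d .
$$

As $d$ is bounded and $\eta$ is arbitrary, $\rho\to d$ uniformly.

**Convex particles with corners.** Take $0\in\Omega$. The open $r$-neighborhood $\Omega_r$ is convex with $C^{1,1}$ boundary, and $\Omega\subset\Omega_r\subset(1+kr)\Omega$ for some constant $k$. The unfilled capacity $S_\Omega(t)=|\Omega|-V(t)$ increases with the domain and satisfies $S_{\lambda\Omega}(t)=\lambda^nS_\Omega(t/\lambda^2)$. Hence the uptakes of $\Omega_r$ converge to that of $\Omega$, and concavity in $\sqrt t$ passes to the limit.

**Proof of Eq. (4.3).** Let $y$ be the point of $K$ nearest to $x$. The body $K$ contains a ball of radius $r$ tangent to $\partial K$ at $y$. For $0<\eta\le r$, this ball contains a disk of radius $\sqrt{r\eta}$, parallel to the tangent plane and at depth $\eta$ below $y$. A path from $x$ hits $K$ if it reaches the plane of this disk while its lateral displacement stays below $\sqrt{r\eta}$. Therefore

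$$
E\Big(\frac{d+\eta}{\sqrt t}\Big)-2\,\mathbb P\big(|X_t|\ge\sqrt{r\eta}\big)\le h\le E\Big(\frac d{\sqrt t}\Big).
$$

With $\eta=t^{3/4}$, the difference between the two bounds tends to zero uniformly in $x$.

## Appendix C: Limiting gains

**A continuity property.** Suppose that a sequence of rescaled uptakes $V_m$ converges pointwise to a finite, nonzero limit $V$. Concavity in $t$ gives $V_m(t)\le V_m(1)\max(1,t)$, so the Laplace transforms converge. Hence $\hat Z_m=1/(s^2\hat V_m)\to1/(s^2\hat V)$. By the continuity theorem for Laplace transforms of measures [20, Sec. XIII.1], $U_m\to U$ at every continuity point of $U$, where $dU$ has transform $1/(s^2\hat V)$. In particular, $V=\sqrt t$ gives $U=4\sqrt t/\pi$, and $V=1-e^{-t}$ gives $U=1+t$.

**Short times.** For a particle or an electrode, $V(t)/\sqrt t=2\int_0^1A(t\sigma^2)\,d\sigma$ is monotone. By Appendix A it has a finite positive limit at zero. Thus $V(Tt)/V(T)\to\sqrt t$ as $T\to0$, and the continuity property gives $Q^\star/Q_{\rm c}\to4/\pi$. As $Q_0\to0$, both charging times tend to zero, and

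$$
\sqrt{\frac{T^\star}{T_{\rm c}}}\sim\frac{V(T^\star)}{V(T_{\rm c})}=\frac{Q_{\rm c}(T_{\rm c})}{Q^\star(T_{\rm c})}\to\frac\pi4 .
$$

**Full charge.** For a particle, put $\theta=Q_0/|\Omega|$, and let $\lambda_1>0$ be the lowest Dirichlet eigenvalue. Since $|\Omega|-V(t)\le|\Omega|e^{-\lambda_1t}$,

$$
T^\star\le\lambda_1^{-1}\ln\frac1{1-\theta}.
$$

By Eq. (A2), $Z>1/|\Omega|$. There is therefore a constant $k>0$ such that $U(t)\ge(t+k)/|\Omega|$ for $t\ge1$. For $\theta$ close to 1 this gives $T_{\rm c}\ge k\theta/(1-\theta)$. Hence $T^\star/T_{\rm c}\to0$ as $\theta\to1$.
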